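# Sharp Limits on Robustness to Misspecified Odds in Pattern Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pattern graphs identify the distribution of non-monotone missing data through a collection of response odds. Cho, Kim and Berg (2026) combine estimated odds with a parametric outcome model and assume that both models are correct. We determine how much error in the odds a correct outcome model can absorb. Let $c<\infty$ be the least number of incomplete patterns that together observe every variable, and suppose that the log odds are known up to an $L^s$ error $r$. For bounded outcomes and log odds, and a regular outcome model satisfying a rank condition, an estimator that raises the inverse probability weights to the power $c$ has error of order $n^{-1/2}+r^{\min(c,s)}$. We prove that no estimator does better. The lower bound assumes an always observed continuous covariate, smoothness in any continuous outcomes, and that the parameter does not affect one outcome margin determined by the patterns. Every regular graph with finite $c$ admits models satisfying all these conditions. Without an outcome model, the exponent cannot exceed two for the mean of any variable outside that margin.

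## 1 Introduction

When several variables are subject to nonresponse, the sets of observed variables are often not nested. Chen (2022) introduced pattern graphs as identifying restrictions for such data. Each incomplete pattern is compared with its parents in a directed graph, and the odds in this comparison depend only on the variables that the pattern observes. Related work includes the discrete choice models of Tchetgen Tchetgen, Wang and Sun (2018) and the tree graphs of Suen and Chen (2026).

Cho, Kim and Berg (2026) add a single parametric model for the complete data. They fit the odds by logistic regression and then fit the outcome model by fractional imputation (FI). Their theory requires both models to be correct, and their expansion of the estimator contains a term linear in the first-stage error. They suggest augmenting FI with inverse probability weighting (IPW) to gain robustness. This raises the question of how much robustness any procedure can gain from the outcome model.

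A separate literature reduces sensitivity to nuisance errors through higher-order orthogonality. It includes the projected scores of Waterman and Lindsay (1996), the moment conditions of Mackey, Syrgkanis and Zadik (2018), and the likelihood construction of Bonhomme, Jochmans and Weidner (2024). Balakrishnan, Kennedy and Wasserman (2023) formulated the corresponding *structure-agnostic* minimax problem, in which only the accuracy of a nuisance estimate is known. In that framework, Jin and Syrgkanis (2025) show that second-order errors are unavoidable for a broad class of functionals. For the partially linear model, Jin, Mackey and Syrgkanis (2025) find a second-order barrier under Gaussian treatment noise and obtain errors of arbitrarily high order under independent non-Gaussian noise. These results do not determine the best order for a pattern graph.

In this paper, we show that the answer is the *covering number* $c$ of the incomplete patterns, which can be any integer greater than one. Under the conditions in Appendix A, the minimax error is of order
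$$
n^{-1/2}+r^{\min(c,s)}. \tag{1}
$$
The upper bound needs boundedness, regularity and a rank condition, and is attained by an explicit estimator. The lower bound is the main result. It covers categorical and smooth bounded outcomes, needs no rank condition, and holds for every choice of edges. It does need an always observed covariate without atoms. It also restricts how the parameter enters one margin, a restriction that is void when no outcome is shared by all maximal incomplete patterns.

Section 2 gives the setup, Section 3 constructs the estimator, and Section 4 states the bounds. Section 5 gives examples, and Section 6 discusses limitations. Conditions and proofs are in the appendices.

## 2 Review of Pattern Graphs and the Estimation Problem

### 2.1 Response probabilities

Let $X$ be an always observed random vector with law $P_X$, and let $Y=(Y_1,\dots,Y_p)$ be subject to missingness. The range $\mathcal Y_j$ of $Y_j$ is either $[0,1]$ or a finite subset of $[0,1]$ with at least two points. Let $\mu$ be the product of the uniform distributions on these ranges, and put $Q=P_X\times\mu$. For $A\subseteq\{1,\dots,p\}$, write $[g]_A$ for the $\mu$-integral of $g$ over the coordinates outside $A$. Thus $[[g]_A]_B=[g]_{A\cap B}$.

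We identify a pattern with its set of observed coordinates. Let $\mathcal D$ be the set of patterns, $\mathbf 1=\{1,\dots,p\}\in\mathcal D$ the complete pattern, and $\mathcal V=\mathcal D\setminus\{\mathbf 1\}$. In a *regular pattern graph*, $\mathbf 1$ is the only vertex without parents, and each edge $u\to v$ has $v\subsetneq u$. Write $P_v$ for the parents of $v$. Odds $O_v=\exp\lambda_v(x,y_v)$, $v\in\mathcal V$, determine the response probabilities by
$$
C_{\mathbf 1}=1,\qquad C_v=O_v\sum_{u\in P_v}C_u,\qquad D=\sum_{\delta\in\mathcal D}C_\delta,\qquad \pi_\delta(\lambda)=\frac{C_\delta}{D}. \tag{2}
$$
Equivalently, $C_\delta$ is the sum, over paths from $\mathbf 1$ to $\delta$, of the product of the odds along the path. The IPW weight of a complete case is $D$. We observe $n$ independent copies of $(X,\Delta,Y_\Delta)$, where $\Delta$ has law $\pi(\lambda)$ given $(X,Y)$.

The covering number is
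$$
c=\min\{k:\ v_1\cup\dots\cup v_k=\mathbf 1\text{ for some }v_1,\dots,v_k\in\mathcal V\}.
$$
Throughout, every variable is assumed to be observed in some incomplete pattern, so $2\le c\le p$.

Join two incomplete patterns if neither contains the other. The maximal incomplete patterns lie in one connected component $\mathcal T$ of this undirected graph. Put
$$
I=\bigcap_{v\in\mathcal T}v .
$$
In particular, $I$ is empty if the maximal incomplete patterns have no common variable. Neither $c$ nor $I$ depends on the edges of the pattern graph.

### 2.2 Outcome model and working odds

Given $X=x$, the outcome has $\mu$-density $f_\theta(y\mid x)$, where $\theta\in\Theta\subset\mathbb R^d$. Its score is $S_\theta=\nabla_\theta\log f_\theta$. The targets are $\theta$ and $\zeta(\theta)=E_\theta h(X,Y)$, for bounded $h$.

The analyst has working log odds $\hat\lambda_v(x,y_v)$, which give $\hat O_v$ and $\hat D$ through (2). We treat them as fixed. They may come from logistic regression or any other method applied to an independent sample. For $r\in[0,1]$ and $s\in[1,\infty]$, the true log odds belong to
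$$
\mathcal N_s(r)=\Big\{\lambda:\ \max_v|\lambda_v-\hat\lambda_v|\le1,\quad \big\|\max_v|\lambda_v-\hat\lambda_v|\big\|_{L^s(Q)}\le r\Big\}.
$$
The graph is assumed correct. Constants in $\lesssim$ and $\gtrsim$ may depend on the graph, the outcome model, $h$, $P_X$ and $\hat\lambda$, but not on $n$, $r$ or $s$.

## 3 Proposed Method Using Powers of the Weights

### 3.1 Estimating function

Let $\mathcal A_k$ be the space of finite sums of bounded functions of $(x,y_A)$, where each $A$ is a union of at most $k$ incomplete patterns. Define
$$
\Pi=\prod_A\big(\mathrm{Id}-[\,\cdot\,]_A\big),
$$
where $A$ ranges over unions of at most $c-1$ incomplete patterns. The factors are commuting orthogonal projections, as in the Hoeffding decomposition. Hence $\Pi g$ is orthogonal to $\mathcal A_{c-1}$ in $L^2(Q)$, and $g-\Pi g\in\mathcal A_{c-1}$. Put
$$
\chi_\theta=\Pi\big(\hat D^{c-1}S_\theta\big),\qquad H(\theta)=\int\chi_\theta\chi_\theta^\top dQ,
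$$
and
$$
G(\theta',\theta)=1\{\Delta=\mathbf 1\}\,\frac{\hat D^{\,c}\,\chi_{\theta'}}{f_\theta}(X,Y).
$$

**Proposition 1 (Exact bias).** *Under the boundedness and regularity condition (A1), for all bounded $\lambda$ and all $\theta,\theta'\in\Theta$,*
$$
E_{\theta,\lambda}\,G(\theta',\theta)=\int\chi_{\theta'}\frac{(\hat D-D)^c}{D}\,dQ. \tag{3}
$$

For example, suppose that the outcomes are binary and each incomplete pattern observes one of them. Then $c=p$, and $G$ is a function of $(X,\theta')$ multiplied by
$$
\frac{1\{\Delta=\mathbf 1\}\,(-1)^{Y_1+\dots+Y_p}}{f_\theta(Y\mid X)\,\pi_{\mathbf 1}(\hat\lambda)^p}.
$$

### 3.2 Estimation procedure

Let $\mathbb P_n$ denote the sample average, and fix a small constant $\eta>0$.

1. Compute the IPW estimate $\tilde\theta$, which maximizes $\mathbb P_n[1\{\Delta=\mathbf 1\}\hat D\log f_\theta]$ over $\Theta$.
2. Let $\hat\theta$ minimize $|\mathbb P_nG(\tilde\theta,\theta)|$ over $\theta\in\Theta$ with $|\theta-\tilde\theta|\le\eta$.
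3. Set $\hat\zeta=n^{-1}\sum_i\int h(X_i,y)f_{\hat\theta}(y\mid X_i)\,d\mu(y)$.

The procedure does not use $r$ or $s$.

## 4 Theoretical Properties

Appendix A lists five conditions. Condition (A1) gives boundedness, regularity and identifiability, and (A2) says that $H$ is nonsingular. Condition (B1) says that $P_X$ has no atoms, (B2) gives smoothness in the continuous outcomes, and (B3) says that the law of $Y_I$ given $X$ does not involve $\theta$.

### 4.1 Risk and asymptotic normality

**Theorem 1 (Upper bound).** *Assume (A1), and take $\eta$ sufficiently small.*

*(a) Under (A2),*
$$
\sup_{\theta\in\Theta,\ \lambda\in\mathcal N_s(r)}E_{\theta,\lambda}\big\{|\hat\theta-\theta|+|\hat\zeta-\zeta(\theta)|\big\}\lesssim n^{-1/2}+r^{\min(c,s)}.
$$

*(b) Fix an interior true value $\theta_0$ and bounded true log odds $\lambda$, and suppose that (A2) holds when $\hat\lambda=\lambda$. Let the working odds vary with $n$, with $\lambda\in\mathcal N_s(r_n)$ and $\sqrt n\,r_n^{\min(c,s)}\to0$. Then*
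$$
\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,H^{-1}\Sigma H^{-1}),\qquad \Sigma=\int\frac{D^{2c-1}\chi\chi^\top}{f_{\theta_0}}\,dQ,
$$
*where $\chi$ and $H$ are evaluated at $\theta_0$ and the true odds.*

When $s\ge c$, first-stage accuracy $o(n^{-1/(2c)})$ therefore suffices for a centered normal limit.

### 4.2 Lower bounds

**Theorem 2 (Lower bound).** *Assume (A1) and (B1)–(B3). For all $n\ge1$, $r\in[0,1]$ and $s\in[1,\infty]$,*
$$
\inf_T\ \sup_{\theta\in\Theta,\ \lambda\in\mathcal N_s(r)}E_{\theta,\lambda}|T-\theta|\gtrsim n^{-1/2}+r^{\min(c,s)}.
$$
*The infimum is over all estimators, including those that know $P_X$, $r$ and $s$. The same bound holds for $\zeta(\theta)$ unless $\zeta$ is constant on $\Theta$.*

Under all five conditions, the minimax rate is thus (1). For $s\ge c$, uniform root-$n$ estimation is possible if and only if $r=O(n^{-1/(2c)})$. The estimator $\hat\theta$ uses only complete cases, so once the working odds are given, the incomplete cases cannot improve the rate. For fixed $r>0$, no augmentation of FI is uniformly consistent.

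The proof perturbs the odds of $c$ covering patterns by random signs, any $c-1$ of which are independent and fair. The product of the signs can then have a mean that depends on the whole outcome. Together with corrections involving one or two patterns, this reproduces exactly the observed-data law obtained by moving $\theta$ a distance of order $r^c$.

The next result shows that exponents above two come from the outcome model.

**Theorem 3 (No outcome model).** *Assume (A1), (B1) and (B2). Fix $\theta_0\in\Theta$ and $j\notin I$, and let $\mathcal F(r)$ contain all conditional densities $f$ with $|f-f_{\theta_0}|\le r$. Then, for every $n$,*
$$
\inf_T\ \sup_{f\in\mathcal F(r),\ \lambda\in\mathcal N_s(r)}E_{f,\lambda}|T-E_fY_j|\gtrsim r^{\min(2,s)}.
$$

## 5 Examples

Take $X$ bounded with a Lebesgue density, and consider the logistic working odds used by Cho, Kim and Berg:
$$
\hat\lambda_v=\phi_{v0}+\phi_{vX}^\top x+\sum_{j\in v}\phi_{vj}y_j .
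$$
Let $\Theta$ be compact and convex, with nonempty interior.

**Proposition 2 (Models attaining the bound).** *All five conditions hold, and the minimax rate for $\theta$ is (1), in each of the following cases.*

*(a) The graph is any regular graph with finite $c$, every $\phi_{vj}$ with $j\in v$ is positive, and $f_\theta\propto\exp(\theta\sum_{j\notin I}y_j)$.*

*(b) The maximal incomplete patterns are disjoint, $f_\theta\propto\exp\{\theta^\top t(x,y)\}$ is any identifiable family with polynomial $t$, and $\phi$ lies outside a Lebesgue null set.*

Part (b) includes all identifiable log-linear models for categorical outcomes. Consider a questionnaire with five modules whose respondents complete all modules, one module or none. Then $c=5$. For $s\ge5$, the outcome model relaxes the accuracy needed for root-$n$ estimation from at least $n^{-1/4}$ to exactly $n^{-1/10}$.

In contrast, the pattern set $\{\{1,2\},\{1\},\{2\},\varnothing\}$, which underlies the myocardial infarction analysis of Cho, Kim and Berg, has $c=2$ and $I=\varnothing$. If the odds also depend on a continuous covariate such as age, Theorem 2 rules out an exponent above two for every graph on these patterns and every outcome model satisfying (A1) and (B2).

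## 6 Concluding Remarks

Under the stated conditions, a correct outcome model reduces a uniform error $r$ in the log odds to an estimation error of order $r^c$, and no further. The exponent can be read from the list of patterns.

The results concern rates. The variance in Theorem 1 involves $D^{2c-1}$ and may be large when complete cases are rare, so we make no efficiency claim. Condition (A2) can fail, for instance when the working odds are constant and the score is additive. Theorem 2 still applies then, but we have not determined the exact rate. The lower bounds do not cover unbounded outcomes or data in which $X$ is also categorical.

## Appendix A. Regularity Conditions

**(A1)** The set $\Theta$ is compact and convex, with nonempty interior. The function $\log f_\theta$ is twice continuously differentiable in $\theta$. This function, its first two $\theta$-derivatives and the $\hat\lambda_v$ are uniformly bounded. Distinct parameters give densities that differ on a set of positive $Q$-measure.

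**(A2)** The matrix $H(\theta)$ is nonsingular for every $\theta\in\Theta$.

**(B1)** The law $P_X$ has no atoms.

**(B2)** The functions $\hat\lambda_v$, $\log f_\theta$ and $S_\theta$ have continuous partial derivatives up to order $p$ in the continuous coordinates of $y$, bounded uniformly in $(x,y,\theta)$. This is void for categorical outcomes.

**(B3)** The margin $[f_\theta]_I$ does not depend on $\theta$. This is void if $I=\varnothing$.

## Appendix B. Proofs for the Estimator

### Proof of Proposition 1

If a path leaves $\mathbf 1$ through $v$, all its later vertices are subsets of $v$. Its weight therefore depends only on $(x,y_v)$, and so $D,\hat D\in\mathcal A_1$. Since $\mathcal A_k\mathcal A_l\subseteq\mathcal A_{k+l}$,
$$
\frac{\hat D^c-(\hat D-D)^c}{D}=\sum_{k=0}^{c-1}\hat D^k(\hat D-D)^{c-1-k}\in\mathcal A_{c-1}.
$$
This function is orthogonal to $\chi_{\theta'}$. As $E_{\theta,\lambda}G(\theta',\theta)=\int\chi_{\theta'}\hat D^c/D\,dQ$, identity (3) follows. ∎

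### Proof of Theorem 1

Let $\theta_0$ be the true value and $P$ the true expectation. We use the following maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). If $|g_t-g_{t'}|\le L|t-t'|$ on a subset of $\mathbb R^k$ of diameter $\ell$, then
$$
E\sup_{t,t'}|(\mathbb P_n-P)(g_t-g_{t'})|\le M_kL\ell\,n^{-1/2}, \tag{4}
$$
where $M_k$ depends only on $k$. The operator $\Pi$ is bounded in the supremum norm. By (A1), the IPW criterion, $G$ and $\nabla_\theta G$ are therefore bounded and Lipschitz in their parameters.

(a) Put $e=\max_v|\lambda_v-\hat\lambda_v|$. Then $|\hat D-D|\lesssim e$ and $\int e\,dQ\le r$. Since $e\le1$, we also have $\int e^c\,dQ\le r^{\min(c,s)}$. As $\Theta$ is bounded, it suffices to treat $r$ below a small constant.

The expected IPW criterion differs from $\int f_{\theta_0}\log f_\theta\,dQ$ by $O(r)$, uniformly in $\theta$. By identifiability and compactness, the Kullback–Leibler divergence is bounded away from zero when $|\theta-\theta_0|\ge\eta$. Thus (4) and Markov's inequality give
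$$
\Pr(|\tilde\theta-\theta_0|>\eta)\lesssim n^{-1/2}.
$$

Outside this event, $\theta_0$ lies in the convex search set of Step 2. On that set, the Jacobian of $\theta\mapsto PG(\tilde\theta,\theta)$ is
$$
-\int\chi_{\tilde\theta}\,\hat D^{c-1}S_\theta^\top\,\frac{\hat D f_{\theta_0}}{D f_\theta}\,dQ=-H(\tilde\theta)+O(\eta+r),
$$
because $\Pi$ is an orthogonal projection. By (A2) and continuity, the eigenvalues of $H$ are bounded away from zero. For small $\eta$ and $r$, integration along a segment gives
$$
|\hat\theta-\theta_0|\lesssim|PG(\tilde\theta,\hat\theta)-PG(\tilde\theta,\theta_0)|\le2|PG(\tilde\theta,\theta_0)|+2\sup|(\mathbb P_n-P)G|.
$$
The last step uses the minimizing property of $\hat\theta$. Now apply (3) and (4). Finally, $\hat\zeta$ differs by $O(|\hat\theta-\theta_0|)$ from an average of bounded independent variables with mean $\zeta(\theta_0)$.

(b) The matrices $H(\theta)$ converge uniformly to those at the true odds, so the constants above are uniform for large $n$. The bound for $\tilde\theta$ applies with any fixed radius, so both $\tilde\theta$ and $\hat\theta$ are consistent. By (4), the empirical Jacobian converges in probability to $-H$, uniformly on shrinking neighborhoods of $\theta_0$. An interior minimizer of the squared norm at which the Jacobian is nonsingular is a zero. Hence $\mathbb P_nG(\tilde\theta,\hat\theta)=0$ with probability tending to one.

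By (3), and by (4) on shrinking balls,
$$
\sqrt n\,\mathbb P_nG(\tilde\theta,\theta_0)=\sqrt n(\mathbb P_n-P)G(\theta_0,\theta_0)+o_p(1).
$$
The summands are uniformly bounded and their covariance tends to $\Sigma$. The central limit theorem and a first-order expansion complete the proof. ∎

## Appendix C. Proofs of the Lower Bounds

In Sections C.1–C.3 we fix $x$ and suppress it. All bounds are uniform in $x$. Write $f=f_{\theta_0}$ and $\pi=\pi(\hat\lambda)$.

Call a function of $y$ *smooth* if it has continuous derivatives up to order $p$ in the continuous coordinates. Let $W$ be the Banach space obtained by closing the smooth functions under the norm
$$
\|g\|=\sum_A\|\partial_Ag\|_{L^1(\mu)},\qquad \partial_A=\prod_{j\in A}\frac{\partial}{\partial y_j}.
$$
Here $A$ ranges over all sets of continuous coordinates, including the empty set. For categorical outcomes this is simply the $L^1$ norm. Marginalization and multiplication by a smooth function are bounded operators on $W$.

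For $z,z'\in W^{\mathcal D}$, write $z\approx z'$ if $[z_\delta]_\delta=[z'_\delta]_\delta$ for every $\delta$. For joint densities of $(Y,\Delta)$, this means that the observed-data laws are equal.

### C.1 Derivatives of the response probabilities

Choose a path starting at $\mathbf 1$, possibly of length zero, with probability proportional to the product of its working odds. Its endpoint has law $\pi$. Let $\rho_v$ be the probability that the path visits $v$, and let the vector $R_v$ be the law of its endpoint given that visit.

The weight of a path through $v$ factors at $v$. Hence $R_v$ depends only on $y_v$, and $R_{v,\delta}=0$ unless $\delta\subseteq v$. All these functions are smooth, and $\pi_{\mathbf 1}$, $\rho_v$ and $R_{v,v}$ are bounded away from zero.

An *antichain* is a set of incomplete patterns none of which contains another. For an antichain $\alpha$ of size $k\ge1$, let $\pi^\alpha$ be the mixed derivative of $\pi(\lambda)$ at $\hat\lambda$, taken once in each $\lambda_v$ with $v\in\alpha$. A path meets $\alpha$ at most once. Multiplying each $\hat O_v$, $v\in\alpha$, by $1+t_v$ therefore changes $\pi$ to
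$$
\pi+\frac{\sum_{v\in\alpha}t_v\rho_v(R_v-\pi)}{1+\sum_{v\in\alpha}t_v\rho_v}.
$$
Extracting the coefficient of $\prod_vt_v$ gives
$$
\pi^\alpha=(-1)^{k-1}(k-1)!\,\Big(\prod_{v\in\alpha}\rho_v\Big)\sum_{v\in\alpha}(R_v-\pi). \tag{5}
$$

Define operators on $W$ by
$$
K_v\nu=\frac{f\rho_v}{[f\rho_v]_v}\,[\nu]_v .
$$
Since $[K_v\nu]_v=[\nu]_v$, the two properties of $R_v$ give $\nu R_v\approx(K_v\nu)R_v$. Together with (5), this yields
$$
\nu(R_v-\pi)\approx(K_v\nu-\nu)\pi+f\,\frac{[\nu]_v}{[f\rho_v]_v}\,\pi^{\{v\}}. \tag{6}
$$

**Lemma 1.** *Let $\alpha\subseteq\mathcal V$ be nonempty and put $J=\bigcap_{v\in\alpha}v$. If $g\in W$ and $[g]_J=0$, there is $\nu\in W$, depending linearly on $g$, such that $\sum_{v\in\alpha}(K_v\nu-\nu)=g$ and $\|\nu\|\lesssim\|g\|$.*

*Proof.* We use a contraction argument of Doeblin–Fortet type. Put $k=|\alpha|$ and $K=k^{-1}\sum_{v\in\alpha}K_v$. The operator $K$ is positive and preserves $J$-margins.

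For $\nu\ge0$ we have $K_v\nu\gtrsim[\nu]_v$. Applying each $K_v$ once shows that $K^k\nu\ge\gamma[\nu]_J$ for a constant $0<\gamma<1/k$. Thus $K^k-\gamma[\,\cdot\,]_J$ is positive and multiplies integrals by $1-\gamma$. It follows that
$$
\|K^k\nu\|_1\le(1-\gamma)\|\nu\|_1\quad\text{whenever }[\nu]_J=0. \tag{7}
$$

For a set $A$ of continuous coordinates, put $K_{(A)}=k^{-1}\sum_{v\in\alpha:\,v\supseteq A}K_v$. By the product rule, $\partial_AK^k\nu$ equals $K_{(A)}^k\partial_A\nu$ plus a remainder whose $L^1$ norm is at most $M\sum_{B\subsetneq A}\|\partial_B\nu\|_1$, for a constant $M$.

Suppose that $[\nu]_J=0$. If $A\subseteq J$, then $K_{(A)}=K$ and $[\partial_A\nu]_J=0$, so (7) applies. Otherwise $K_{(A)}$ has $L^1$ norm at most $1-1/k$. In both cases,
$$
\|\partial_AK^k\nu\|_1\le(1-\gamma)\|\partial_A\nu\|_1+M\sum_{B\subsetneq A}\|\partial_B\nu\|_1 .
$$
For small $\epsilon>0$, the operator $K^k$ therefore contracts the equivalent norm $\sum_A\epsilon^{|A|}\|\partial_A\nu\|_1$ by the factor $1-\gamma/2$ on $\{[\nu]_J=0\}$. The series $\nu=-k^{-1}\sum_{m\ge0}K^mg$ converges and has the required properties. ∎

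### C.2 Derivatives of order at most $c$ suffice

Let $\mathfrak A$ be the family of nonempty antichains in $\mathcal T$ of size at most $c$. A *coefficient array* $\psi=(\psi_\alpha)_{\alpha\in\mathfrak A}$ consists of functions $\psi_\alpha\in W$, each depending only on the coordinates in $\bigcup_{v\in\alpha}v$. Put
$$
L_0\psi=f\sum_{\alpha\in\mathfrak A}\psi_\alpha\pi^\alpha .
$$
Arrays and vectors carry the sum of the norms of their entries.

Let $\mathcal Z$ be the closed subspace of $W^{\mathcal D}$ defined by
$$
\Big[\sum_\delta z_\delta\Big]_I=0,\qquad z_w=\hat O_w\sum_{u\in P_w}z_u\quad(w\in\mathcal V\setminus\mathcal T). \tag{8}
$$
The vectors $\pi$ and $R_v$, $v\in\mathcal T$, satisfy the recursion in (8). By (5), $L_0$ maps into $\mathcal Z$.

A solution of this recursion is determined by its entries on $\mathcal T\cup\{\mathbf 1\}$. On those entries, $\pi$ and the $R_v$ form a triangular system with diagonal entries $\pi_{\mathbf 1}$ and $R_{v,v}$. Each $z\in\mathcal Z$ therefore has a unique representation
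$$
z=g_0\pi+\sum_{v\in\mathcal T}\nu_v(R_v-\pi),\qquad g_0=\sum_\delta z_\delta,
$$
with coefficients that are bounded linear functions of $z$. Set $\Phi z=g_0+\sum_v(K_v\nu_v-\nu_v)$. By (6), there is a bounded linear map $B_1$ into arrays supported on singletons such that
$$
z\approx(\Phi z)\pi+L_0B_1z,\qquad[\Phi z]_I=0. \tag{9}
$$
The second assertion uses $I\subseteq v$ for $v\in\mathcal T$. From (5), with $k=|\alpha|$,
$$
\Phi(f\psi_\alpha\pi^\alpha)=\sum_{v\in\alpha}(K_v\nu-\nu),\qquad\nu=(-1)^{k-1}(k-1)!\,f\psi_\alpha\prod_{v\in\alpha}\rho_v. \tag{10}
$$

We record one special case. Let $v,w\in\mathcal T$ be incomparable, and let $b\in W$ depend only on $y_v$, with $[b]_w=0$. Then
$$
\big[\Phi(f\psi_{\{v,w\}}\pi^{\{v,w\}})\big]_v=b\qquad\text{for}\quad\psi_{\{v,w\}}=\frac{b}{[f\rho_v\rho_w]_{v\cup w}}. \tag{11}
$$
Indeed, the function $\nu$ in (10) has $[\nu]_{v\cup w}=-b$. Thus $K_w\nu=0$, and $[K_v\nu-2\nu]_v=-[\nu]_v=b$.

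**Lemma 2.** *There is a bounded linear map $B$ from $\mathcal Z$ to coefficient arrays such that $L_0Bz\approx z$.*

*Proof.* Call $g$ *reachable* if $g\pi\approx L_0\psi$ for some array $\psi$. Reachable functions form a linear space. By (9), every function in (10) is reachable, and it suffices to reach every $g$ with $[g]_I=0$.

Choose a cover $\alpha_0$ consisting of $c$ maximal incomplete patterns. Then $\alpha_0\in\mathfrak A$. Because $\alpha_0$ covers all coordinates, the function $\nu$ in (10) can be any element of $W$. By Lemma 1, every $g$ with $[g]_J=0$ is reachable, where $J=\bigcap_{v\in\alpha_0}v$.

Since $\mathcal T$ is connected, its remaining members can be added one at a time so that each new member $w$ is incomparable with an earlier member $v$. Let $J$ now be the intersection of the earlier members, so that $J\subseteq v$. Suppose that all functions with zero $J$-margin are reachable, and let $[g]_{J\cap w}=0$.

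The function $b=[g]_J$ depends only on $y_v$ and satisfies $[b]_w=0$. By (11), there is a reachable $g'$ with $[g']_J=b$. Then $g-g'$ has zero $J$-margin, so $g$ is reachable. After finitely many steps the intersection is $I$. Every step is linear and bounded. ∎

### C.3 Exact matching by random odds

**Lemma 3.** *There is a constant $b_0>0$ with the following property. Let $\alpha\in\mathfrak A$, and let $\beta\in W$ depend only on the coordinates in $\bigcup_{v\in\alpha}v$, with $\|\beta\|\le b_0$. Then there are random functions $\xi_v(y_v)\in\{-1,1\}$, $v\in\alpha$, whose joint mass function at each $y$ is*
$$
2^{-|\alpha|}\Big\{1+\beta(y)\prod_{v\in\alpha}\xi_v\Big\}.
$$

*Proof.* On $[0,1]$ we have $g(y)=\int g(t)\,dt+\int g'(t)(t-1\{y<t\})\,dt$. Apply this identity in each continuous coordinate of $\bigcup_{v\in\alpha}v$. Using only coordinates in that union, we obtain
$$
\beta(y)=\sum_A\int\partial_A\beta(t)\prod_{j\in A}\big(t_j-1\{y_j<t_j\}\big)\prod_{j\text{ categorical}}|\mathcal Y_j|\,1\{y_j=t_j\}\,d\mu(t).
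$$
This holds for smooth $\beta$ and shows that $\sup|\beta|\lesssim\|\beta\|$. It therefore extends to $W$.

A function $b(y_j)$ with values in $[-1,1]$ is the mean of $2\cdot1\{U\le b(y_j)\}-1$, where $U$ is uniform on $[-1,1]$. Using independent uniforms for different coordinates expresses $\beta$ as an integral of products of univariate sign functions against a signed measure. Its total variation is at most $\|\beta\|/b_0\le1$, where $1/b_0$ is the product of the sizes of all the finite ranges $\mathcal Y_j$.

Assign each coordinate to one member of $\alpha$ containing it, and group the factors into sign functions $\sigma_v(y_v)$. Sample from the total variation measure, absorbing its sign into one $\sigma_v$. With the remaining probability, take independent fair constant signs. Then $E\prod_v\sigma_v(y_v)=\beta(y)$.

Finally, put $\xi_v=\varepsilon_v\sigma_v$, where $(\varepsilon_v)$ is independent of $(\sigma_v)$ and uniform on the sign vectors with product one. The full product of the $\xi_v$ has mean $\beta$, and the product over any nonempty proper subset has mean zero. These moments determine the stated law. ∎

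Fix $a,\tau\in(0,1]$. For $\alpha\in\mathfrak A$, extend each $\xi\in\{-1,1\}^\alpha$ by zero outside $\alpha$, and put
$$
\bar\pi^\alpha=2^{-|\alpha|}\sum_\xi\pi(\hat\lambda+a\xi),\qquad
\pi_a^\alpha=(2a)^{-|\alpha|}\sum_\xi\Big(\prod_{v\in\alpha}\xi_v\Big)\pi(\hat\lambda+a\xi).
$$
With $N=|\mathfrak A|$, define
$$
\bar\pi=(1-\tau)\pi+\frac\tau N\sum_\alpha\bar\pi^\alpha,\qquad L_a\psi=f\sum_\alpha\psi_\alpha\pi_a^\alpha .
$$
Only odds in $\mathcal T$ have been changed. Hence $\bar\pi$ and $\pi_a^\alpha$ satisfy the recursion in (8), and $L_a$ maps into $\mathcal Z$.

The vector $\pi_a^\alpha$ is the average of the corresponding mixed derivative over $\hat\lambda+[-a,a]^\alpha$. It follows that $\pi_a^\alpha-\pi^\alpha$ is $O(a)$, together with its $y$-derivatives up to order $p$. The same is true of $\bar\pi-\pi$. In particular, $\|L_a-L_0\|\lesssim a$.

Suppose that an array satisfies
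$$
\|\psi_\alpha\|\le b_0\tau a^{|\alpha|}/N\qquad(\alpha\in\mathfrak A). \tag{12}
$$
Define a random perturbation $e^\psi$ of the log odds as follows. With probability $1-\tau$ it is zero. Otherwise, choose $\alpha$ uniformly and set $e^\psi=a\xi$, where $\xi$ comes from Lemma 3 with $\beta=N\psi_\alpha/(\tau a^{|\alpha|})$. Each $e^\psi_v$ depends only on $y_v$, and
$$
f\,E\pi(\hat\lambda+e^\psi)=f\bar\pi+L_a\psi. \tag{13}
$$

**Lemma 4.** *There are constants $a_0\in(0,1]$ and $b_1>0$ such that the following holds. If $a\le a_0$, $[f']_I=[f]_I$ and $\|f'-f\|\le b_1\tau a^c$, then some array satisfying (12) has*
$$
f\,E\pi(\hat\lambda+e^\psi)\approx f'\,E\pi(\hat\lambda+e^0). \tag{14}
$$

*Proof.* Choose $a_0$ so that $(L_a-L_0)B$ has norm at most $1/2$ on $\mathcal Z$. The vector $z=(f'-f)\bar\pi$ belongs to $\mathcal Z$. Solve $z'+(L_a-L_0)Bz'=z$ by a Neumann series, and put $\psi=Bz'$. Lemma 2 gives
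$$
L_a\psi\approx z'+(L_a-L_0)Bz'=z .
$$
Moreover, $\|\psi\|\lesssim\|f'-f\|$. Since $|\alpha|\le c$ and $a\le1$, condition (12) holds when $b_1$ is small. By (13), the left side of (14) is equivalent to $f\bar\pi+z=f'\bar\pi$, which is the right side. ∎

### C.4 From random odds to fixed odds

We now restore $x$. Randomizing a nuisance function over small covariate cells is the device of Robins and Ritov (1997) and Robins et al. (2009).

**Lemma 5.** *Assume (B1) and $r>0$. Suppose that (14) holds for every $x$, with $\psi$ measurable in $x$. Suppose also that either $a\le r$, or $s<\infty$ and $\tau\le r^s/2$. Then, for every estimator $T$ and all target values $t,t'$,*
$$
\sup_{\lambda\in\mathcal N_s(r)}E_{f,\lambda}|T-t|+\sup_{\lambda\in\mathcal N_s(r)}E_{f',\lambda}|T-t'|\ge|t-t'|.
$$

*Proof.* The sampling law in Lemma 3 is a measurable kernel in $x$. Each perturbation can thus be written as a jointly measurable function $e(x,y;\omega)$ of a random seed $\omega$. It vanishes outside an event of probability $\tau$ that does not depend on $x$.

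Partition the range of $X$ into $m$ cells of equal probability and draw an independent seed for each cell. On cell $k$, set $\lambda=\hat\lambda+e(\,\cdot\,;\omega_k)$. Using $e^\psi$ with $f$, and $e^0$ with $f'$, gives two priors on odds functions for the graph.

If $a\le r$, both priors are supported on $\mathcal N_s(r)$. In the other case, $\lambda\in\mathcal N_s(r)$ whenever at most a fraction $2\tau$ of the cells is perturbed. That event has probability tending to one as $m\to\infty$.

With probability at least $1-n^2/m$, the covariates fall in distinct cells. Given such covariates, the observations are independent under both mixtures, and their laws agree by (14). The total variation distance between the mixtures thus tends to zero as $m\to\infty$. This remains true after conditioning each prior on $\mathcal N_s(r)$.

Since $|T-t|+|T-t'|\ge|t-t'|$, the two Bayes risks sum to at least $|t-t'|$ times one minus this distance. Let $m\to\infty$. ∎

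Our arrays are built from measurable functions by arithmetic, integration and convergent series, so they meet the measurability requirement.

### Proof of Theorem 2

Take an interior point $\theta_0$ and a unit vector $u$, and let $\theta_1=\theta_0+tu$. For the target $\zeta$, choose them so that $u^\top\nabla\zeta(\theta_0)\ne0$. For small $t>0$, the target values then differ by at least a constant multiple of $t$. By (A1) and (B2), $\|f_{\theta_1}-f_{\theta_0}\|\lesssim t$. By (B3), the $I$-margins agree.

Suppose that $r>0$. If $s\ge c$, take $a=a_0r$ and $\tau=1$. If $s<c$, take $a=a_0$ and $\tau=r^s/2$. Let $t$ be a small constant multiple of $\tau a^c$. Lemmas 4 and 5 give a lower bound of order $r^{\min(c,s)}$.

For the sampling term, set $\lambda=\hat\lambda$ under both parameters. The Kullback–Leibler divergence between the observed samples is at most that between the complete samples, which is $O(nt^2)$ by (A1). Take $t$ to be a small multiple of $n^{-1/2}$. By Pinsker's inequality, the total variation distance is at most $1/2$, so the risk is $\gtrsim n^{-1/2}$. The larger of the two bounds is at least half their sum. ∎

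### Proof of Theorem 3

We may assume $r>0$. Some member of $\mathcal T$ contains $j$ and some member does not. By connectedness, there are incomparable $v,w\in\mathcal T$ with $j\in v\setminus w$. Put $\alpha=\{v,w\}$ and $b=y_j-\int y_j\,d\mu$, and define $\psi_\alpha$ by (11). Then
$$
\int y_j\,\Phi(f\psi_\alpha\pi^\alpha)\,d\mu=\operatorname{Var}_\mu(y_j)>0 .
$$

The operator $Fz=(\Phi z)(\bar\pi-\pi)+(L_a-L_0)B_1z$ maps $\mathcal Z$ to itself and has norm $O(a)$. For small $a$, set
$$
z=f\psi_\alpha\pi_a^\alpha,\qquad z'=(\mathrm{Id}+F)^{-1}z,\qquad g=\Phi z'.
$$
By (9), we have $z=z'+Fz'\approx g\bar\pi+L_aB_1z'$ and $\int g\,d\mu=0$. Also $\|g-\Phi(f\psi_\alpha\pi^\alpha)\|\lesssim a$. After reducing $a_0$, it follows that $\int y_jg\,d\mu\gtrsim1$ for all $a\le a_0$, uniformly in $x$.

Take $(a,\tau)=(a_0r,1)$ if $s\ge2$, and $(a,\tau)=(a_0,r^s/2)$ otherwise. Let $t$ be a small constant multiple of $\tau a^2$. Since $\sup|g|\lesssim\|g\|\lesssim1$, the function $f'=f+tg$ is a density in $\mathcal F(r)$. It satisfies
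$$
f'\bar\pi\approx f\bar\pi+tf\psi_\alpha\pi_a^\alpha-tL_aB_1z'.
$$
The right side has the form (13), with coefficients of norm $O(t)$ on antichains of size at most two. Thus (12) and (14) hold. The means of $Y_j$ under $f$ and $f'$ differ by at least a constant multiple of $t$, and Lemma 5 completes the proof. ∎

## Appendix D. Proof of Proposition 2

Conditions (A1), (B1) and (B2) are immediate. In (a), $[f_\theta]_I=1$, and in (b), $I=\varnothing$, so (B3) holds. It remains to verify (A2).

Let $t$ denote the sufficient statistic in either case. The score differs from $t$ by a function of $(x,\theta)$, and $\hat D^{c-1}\in\mathcal A_{c-1}$. Hence $\chi_\theta=\Pi(\hat D^{c-1}t)$. Each maximal incomplete pattern has $\mathbf 1$ as its only parent, so its odds appear as a summand of $\hat D$.

(a) Let $A$ be maximal under inclusion among unions of at most $c-1$ incomplete patterns. Write $A=v_1\cup\dots\cup v_{c-1}$ with each $v_k$ maximal. Choose $j\notin A$. Since $I\subseteq A$, we have $j\notin I$.

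For each coordinate in $A\cup\{j\}$, take the difference between a larger and a smaller value. Let $\mathsf d$ be the product of these difference operators. By the maximality of $A$, it annihilates $\mathcal A_{c-1}$.

For fixed $x$, the function $\hat D^{c-1}t$ is a sum of products of nonnegative nondecreasing univariate functions. Each product has a nonnegative mixed difference, and the term $y_j\prod_k\hat O_{v_k}$ has a positive one. Thus $\mathsf d\chi_\theta>0$. As $\chi_\theta$ is continuous in $y$, we obtain $H(\theta)>0$.

(b) The maximal incomplete patterns $v_1,\dots,v_c$ partition the coordinates. Outside a null set of $\phi$, the vectors $\phi_{vX}$ are linearly independent over the rationals and all $\phi_{vj}$ are nonzero. Fix such a $\phi$. Suppose that $b^\top H(\theta)b=0$, and put $g=b^\top t$. By continuity, $\Pi(\hat D^{c-1}g)$ vanishes identically in $y$ for $P_X$-almost every $x$.

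Put $o_k=\exp(\sum_{j\in v_k}\phi_{v_kj}y_j)$. For each $k$, choose two values of $y_{v_k}$ at which $o_k$ differs. These choices form a grid of $2^c$ points. Let $\mathsf d$ now be the alternating sum over this grid. It annihilates $\mathcal A_{c-1}$, so $\mathsf d(\hat D^{c-1}g)=0$ for $P_X$-almost every $x$, and hence for all $x$ by analyticity.

Expand $\hat D^{c-1}$ as a polynomial in the odds. Distinct monomials carry distinct exponentials in $x$, and these are linearly independent over the polynomials. For each proper subset $E\subsetneq\{1,\dots,c\}$, the monomial $\prod_{k\in E}\hat O_{v_k}$ has a positive coefficient. Therefore
$$
\mathsf d\Big(g\prod_{k\in E}o_k\Big)=0\qquad\text{for all such }E\text{ and all }x .
$$
On the grid, these $2^c-1$ products of the $o_k$ are linearly independent and span the kernel of $\mathsf d$. The functional $q\mapsto\mathsf d(gq)$ is thus a multiple of $\mathsf d$, which means that $g(x,\cdot)$ is constant on the grid.

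Two outcomes differing only in block $k$ lie in a common grid if their values of $o_k$ differ. Otherwise, each shares a grid with a third outcome, because $o_k$ is not constant. Hence $g(x,\cdot)$ is constant. Identifiability forces $b=0$, which proves (A2). ∎
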